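# Efficient Updatable Estimation in Heterogeneous Count Regression with Missing Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies generalized linear models with count responses missing at random. Every batch of the data stream has its own covariate distribution, its own propensity function and its own $q$ slopes on continuous covariates. We construct an updatable estimator of the common coefficients and find, with the exact constant, the batch size above which it is asymptotically normal and efficient. The threshold is $nH=q\Lambda(N)$, where $n$ is the batch size, $N$ is the total sample size, $H$ is the conditional entropy of the observed response, and $\Lambda$ is the logarithm of an explicit tail integral. In Poisson regression, $\Lambda(N)\sim 2\log\log\log N$ if the covariates with varying slopes surround the origin, so the number of batches may be triply exponential in their size. If these covariates lie on one side of the origin, $\Lambda(N)\sim\frac12\log\log N$. Below the threshold no estimator is locally uniformly $\sqrt N$-consistent, even with access to all the raw data.

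***Keywords***: Generalized linear model; Streaming data sets; Missing response; Incidental parameters; Minimax lower bound.

## 1 Introduction

When data arrive in batches and cannot be kept, an estimator has to be revised from the new batch and a short summary of the past. A basic question is how many batches it can absorb before it loses the accuracy of an offline analysis. The estimators of Lin & Xi (2011) and Schifano et al. (2016) restrict the number of batches $k$ to a fractional power of the sample size. Luo & Song (2020) introduced renewable estimation to lift this restriction, and Gao et al. (2026) treated the high-dimensional case.

For responses missing at random, Zhang, Lin & Wang (2023) proposed an updatable inverse probability weighting (UIPW) estimator for the generalized linear model (GLM). Their main result, Theorem 3, states that it has the limit distribution of the offline weighted estimator, whatever the number of batches. That theorem assumes identically distributed batches and a correct parametric propensity model. They also gave an algorithm for batch-specific regression coefficients, but no limit theorem for it.

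With such coefficients one meets the incidental parameter problem of Neyman & Scott (1948). For $k$ batches of size $n$, maximum likelihood inference generally needs $k=o(n)$, and bias correction extends the range to higher powers of $n$ (Li et al., 2003; Hahn & Newey, 2004). Bonhomme et al. (2024) reach any fixed power by higher-order orthogonalization. Dhaene & Weidner (2023) iterate the bias correction, and Beyhum et al. (2026) develop this approach further, mainly for average effects. Even a bias of order $e^{-cn}$ would allow $k$ to be only singly exponential in $n$. Exact conditioning (Andersen, 1970) does not help when the response is discrete and the covariates are continuous, because the sufficient statistic then determines all the responses.

In this paper we find the admissible number of batches for count responses with the canonical link. Our contributions are as follows:

- (a) We extend the asymptotic normality of updatable estimation to heterogeneous streams. The estimator attains the information bound, needs no propensity model, and carries $O(p^2)$ numbers between batches, where $p$ is the number of common coefficients.
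- (b) We show that its condition on the batch sizes is sharp, including the constant. In Poisson regression with covariates surrounding the origin, efficiency is possible for $k\le\exp\exp\exp\{(1-\varepsilon)nH/(2q)\}$, and the parametric rate is impossible for $k\ge\exp\exp\exp\{(1+\varepsilon)nH/(2q)\}$.
- (c) Without batch-specific coefficients, the same recursion works for any smooth link and any batch sizes. Its covariance is no larger than that of UIPW.

The construction builds on projected scores (Waterman & Lindsay, 1996), approximate conditioning (Pierce & Peters, 1999; Honoré & Kyriazidou, 2000) and the recursion of Schifano et al. (2016). The collision argument in the proofs follows the use of random subset sums as hash functions (Impagliazzo & Naor, 1996). The tail integral and the polynomial inequalities come from Bernstein's weighted approximation problem (Koosis, 1988; Lubinsky, 2007), and the lower bound uses two fuzzy hypotheses (Tsybakov, 2009). The main new idea is to cancel the bias on very large, very rare counts, where doing so costs almost no variance.

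Section 2 presents the estimator and the two main theorems. Section 3 treats the homogeneous regression, and Section 4 concludes. All proofs are in the Appendix.

## 2 Updatable projected score estimation

### 2.1 Methodology

The batches are independent and have nonrandom sizes $n_j$. Put $N_k=n_1+\dots+n_k$. Batch $j$ consists of i.i.d. copies of $(\delta,\delta Y,X,Z)$, where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $q\ge1$, and $\delta$ indicates that $Y$ is observed. The law $F_j$ of $(\delta,X,Z)$ is unknown. Given $(\delta,X,Z)$, the response has mass function

$$f(y;\eta)=\nu(y)e^{y\eta-b(\eta)},\qquad y=0,1,\dots,\qquad \eta=X^\top\beta^0+Z^\top\gamma_j,$$

with $\nu$ known. Thus $Y$ is missing at random, with an unspecified propensity function in each batch. The regression is that of Example 2 in Zhang et al. (2023).

We describe the tail of the response by

$$Q(y)=-\log\{\nu(y)/\nu(0)\}+y\log\{\nu(1)/\nu(0)\},$$

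interpolated linearly and set to $+\infty$ beyond the support. For the Poisson family, $Q(y)=\log y!$. Let $\kappa=1$ if $Z$ surrounds the origin and $\kappa=2$ if it lies on one side, in the sense of C4 below. Put $Q_\kappa(t)=Q(t^\kappa)$ and

$$\Omega(m)=\int_1^\infty\frac{\min\{Q_\kappa(t),m\}}{t^2}\,dt,\qquad \Lambda(N)=\log\{8+\Omega(\log(N+1))\}.\tag{1}$$

Long batches are cut into blocks. Let $M_{s-1}$ be the number of observations before block $s$, and set

$$\Lambda_s=\Lambda(M_{s-1}),\quad \ell_s=\lceil\Lambda_s^2\rceil,\quad d_s=\lceil e^{\Lambda_s+\sqrt{\Lambda_s}}\rceil,\quad m_s=\lceil\log(M_{s-1}+1)\rceil .$$

If fewer than $2\ell_s$ observations remain in the current batch, they form block $s$. Otherwise the next $\ell_s$ do. The block size is denoted by $r_s$.

Consider one block and drop the index $s$ from the tuning constants. Let $\mathbf Y$ be its vector of observed responses. For each possible value $y=(y_i)_{\delta_i=1}$ of $\mathbf Y$, put

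$$A(y)=\sum X_iy_i,\quad T(y)=\sum Z_iy_i,\quad |y|_1=\sum y_i,\quad w(y)=e^{\beta^\top A(y)}\prod\nu(y_i).$$

The estimating functions come from two least squares fits.

The first fit is local. Let $\mathcal Y=\{y:|y|_1\le\ell^2\}$, and partition $\mathbb R^q$ by a grid of cubes of side $h=\ell^{-8}$. For each cube, take the $y\in\mathcal Y$ with $T(y)$ in that cube, and regress $A(y)$ on the polynomials of degree at most $a$ in $T(y)$, with weights $w(y)$. Let $\psi_a(y)$ be the residual, and let $\psi_a=0$ outside $\mathcal Y$. We use $a=0$ and $a=d$.

The second fit is global. Choose a vector $g$ of polynomials of degree at most $m$ such that $\psi^*(y)=\psi_d(y)-e^{-\ell|y|_1}g(T(y))$ satisfies

$$\sum_y w(y)\psi^*(y)v(T(y))=0\quad\text{for every polynomial $v$ of degree at most }m.\tag{2}$$

These are the normal equations for projecting $e^{\ell|y|_1}\psi_d$ with weights $we^{-\ell|y|_1}$. Hence $g(T(\cdot))$ exists and is unique. Write $\|g\|_*^2=\sum_y w(y)e^{-\ell|y|_1}|g(T(y))|^2$ and define

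$$G_s(\beta)=\psi_0(\mathbf Y),\qquad J_s(\beta)=G_s(\beta)G_s(\beta)^\top,\qquad U_s(\beta)=\psi^*(\mathbf Y)\,1\{\|g\|_*\le e^{-\ell^2}\}.\tag{3}$$

None of these functions involves $\gamma_j$ or $F_j$.

Let $\Theta$ be the parameter set. Start from $\tilde\beta_0=\bar\beta_0\in\Theta$ and the identity matrix $\tilde J_0=\mathbf I_p$. Each block is processed in two steps.

*Step 1*: Project $\bar\beta_{s-1}$ onto $\{\beta\in\Theta:|\beta-\tilde\beta_{s-1}|\le\ell_s^{-4}\}$ and call the result $\check\beta_s$. Set

$$\tilde J_s=\tilde J_{s-1}+J_s(\check\beta_s),\qquad \bar\beta_s=\bar\beta_{s-1}+\tilde J_s^{-1}\{U_s(\check\beta_s)+J_s(\check\beta_s)(\check\beta_s-\bar\beta_{s-1})\}.\tag{4}$$

*Step 2*: Let the pilot estimator $\tilde\beta_s$ be the projection of $\tilde\beta_{s-1}+M_s^{-2/3}G_s(\tilde\beta_{s-1})$ onto $\Theta$.

The estimators $\hat\beta_k$ and $\hat{\mathcal I}_k$ are the values of $\bar\beta_s$ and $\tilde J_s$ at the end of batch $k$. Only $(\bar\beta_s,\tilde\beta_s,\tilde J_s,M_s)$ is carried forward.

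### 2.2 Theoretical properties

Let $E_j$ and $P_j$ refer to one observation of batch $j$. Put $B_j=E_j[\delta b''(\eta)XZ^\top]\{E_j[\delta b''(\eta)ZZ^\top]\}^{-1}$. The efficient score, the efficient information and the entropy are

$$S^{\rm eff}=\delta(X-B_jZ)\{Y-b'(\eta)\},\qquad I_j=E_j[S^{\rm eff}S^{{\rm eff}\top}],\qquad H_j=-E_j[\delta\log f(Y;\eta)].$$

Let $\mathcal I_k=\sum_{j\le k}n_jI_j$. Then $\mathcal I_k^{-1}$ is the Cramér–Rao bound for $\beta$ when the $\gamma_j$ are unknown, even if the $F_j$ are known.

We use the following conditions, with a constant $C_0\ge1$.

C1. The sequence $\nu$ is log-concave, its support is an interval of integers containing $0$ and $1$, and $b$ is finite on $\mathbb R$.

C2. The set $\Theta$ is compact and convex and contains $\beta^0$. Also $|X|,|Z|,|\gamma_j|\le C_0$.

C3. For every $j$, the eigenvalues of $E_j[\delta(X^\top,Z^\top)^\top(X^\top,Z^\top)]$ are at least $1/C_0$, and $Z$ has a Lebesgue density bounded by $C_0$.

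C4. If $\kappa=1$, then $P_j(\delta=1,\ e^\top Z\ge1/C_0)\ge1/C_0$ for every $j$ and every unit vector $e$. If $\kappa=2$, then for every $j$ some unit vector $e_j$ satisfies $P_j(e_j^\top Z\ge1/C_0)=1$.

Condition C1 covers the Poisson, Conway–Maxwell–Poisson (with known positive dispersion) and binomial families. It implies that $Q$ is convex and nondecreasing, $Q(0)=Q(1)=0$, and $Q(y)/y\to\infty$. Hence $\Omega$ is nondecreasing, concave, 1-Lipschitz and unbounded, with $\Omega(0)=0$. The propensity functions need not be bounded away from zero.

The condition on the batch sizes is that, for some fixed $\varepsilon\in(0,1)$ and $N_*$,

$$n_jH_j\ge(1+\varepsilon)\,q\,\Lambda(N_j)\qquad\text{whenever }N_j\ge N_*.\tag{5}$$

Let $S_s$ be the sum of the efficient scores in block $s$, and let $I_{(s)}$ be the matrix $I_j$ of its batch.

**Lemma 1.** Assume C1–C4 and (5). Let $\beta\in\Theta$ and $u=\beta-\beta^0$.

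(i) For every $s$, $E|G_s(\beta)|^2\le C\ell_s^4$, $E|J_s(\beta)|^2\le C\ell_s^8$ and $E|U_s(\beta)|\le e^{C\ell_s}$.

(ii) For large $M_s$, $u^\top EG_s(\beta)\le-cr_s\ell_s^{-3}|u|^2+Cr_s\ell_s^{-8}|u|$.

(iii) As $M_s\to\infty$, uniformly over $|u|\le\ell_s^{-3}$, we have $EJ_s(\beta)=r_sI_{(s)}+o(r_s)$ and

$$E|U_s(\beta)+J_s(\beta)u-S_s|^2=o(r_s),\qquad |E\{U_s(\beta)+J_s(\beta)u\}|\le o(r_s)|u|+M_s^{-2}.$$

Lemma 1 is proved in Appendices A.1–A.4.

**Theorem 2.** Under C1–C4 and (5), as $N_k\to\infty$,

$$\hat\beta_k-\beta^0=\mathcal I_k^{-1}\sum_{i=1}^{N_k}S_i^{\rm eff}+o_p(N_k^{-1/2}),\qquad \mathcal I_k^{1/2}(\hat\beta_k-\beta^0)\xrightarrow{d}N(0,\mathbf I_p),$$

and $\hat{\mathcal I}_k=\mathcal I_k+o_p(N_k)$. This holds along every sequence of streams that satisfy the conditions with the same constants. In particular, $k$, the batch sizes and all parameters may vary along the sequence.

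Theorem 2 is proved in Appendix A.5.

For the converse, fix $\tau\in(0,1/2]$ and a reference stream. Let $\mathcal N_\tau$ consist of the streams with the same batch sizes whose parameters $(\beta,\gamma_j',F_j')$ satisfy $|\beta-\beta^0|\le\tau$, $|\gamma_j'-\gamma_j|\le\tau$ and $|dF_j'/dF_j-1|\le\tau$.

**Theorem 3.** Consider any sequence of reference streams with $N_k\to\infty$ that satisfy C1–C4 and

$$n_jH_j\le(1-\varepsilon)\,q\,\Lambda(N_k)\qquad\text{for all }j\le k.\tag{6}$$

There is $c>0$ such that

$$\liminf\ \inf_{\hat\beta}\ \sup_{\mathcal N_\tau}\ P\big\{\sqrt{N_k}\,|\hat\beta-\beta|\ge e^{c\Lambda(N_k)}\big\}\ge\tfrac12,$$

where the infimum is over all estimators based on the whole data.

Theorem 3 is proved in Appendix A.6.

**Remark 1.** Evaluating (1) gives the following thresholds.

| Response | Position of $Z$ | Order of $\Omega(m)$ | Threshold for $nH/q$ |
|---|---|---|---|
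| Poisson | surrounds the origin | $(\log m)^2$ | $2\log\log\log N$ |
| Poisson | on one side | $(m\log m)^{1/2}$ | $\frac12\log\log N$ |
| $Q(y)\sim y^a$, $a>1$ | either | $m^{1-1/(\kappa a)}$ | $\{1-1/(\kappa a)\}\log\log N$ |
| bounded | either | $m$ | $\log\log N$ |

The last row is the degenerate case in which the global fit vanishes. For unbounded counts, the threshold depends on the extreme tail of the response and on the position of $Z$. Missingness enters through $H_j$. For example, observing a fraction $\pi$ of the responses completely at random multiplies the required batch size by $1/\pi$.

**Remark 2.** By Theorem 2, $(\hat\beta_k-\beta^0)^\top\hat{\mathcal I}_k(\hat\beta_k-\beta^0)\xrightarrow{d}\chi_p^2$. Wald tests and confidence ellipsoids therefore need only the stored quantities.

## 3 The case of a homogeneous regression

Let $q=0$, and allow any type of response. Suppose that $E(Y|X,\delta)=\mu(X^\top\beta^0)$, that $Var(Y|X,\delta)=\phi v(\mu)$, and that the conditional fourth moment is bounded. On a compact interval containing all values of $X^\top\beta$, let $\mu$ be $C^2$ with $\mu'>0$, and let $v\circ\mu$ be positive and $C^1$. Put $\omega=\mu'^2/v$. Take $\Omega(m)=m$ and replace (3) by the block sums

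$$G_s=\sum\delta X(Y-\mu),\qquad J_s=\sum\delta\omega XX^\top,\qquad U_s=\sum\delta X\frac{\mu'}{v}(Y-\mu).$$

**Corollary 4.** Under C2 and the eigenvalue condition in C3, for arbitrary batch sizes, $\mathcal I_k^{1/2}(\hat\beta_k-\beta^0)\xrightarrow{d}N(0,\phi\mathbf I_p)$, where $\mathcal I_k=\sum_{j\le k} n_jE_j[\delta\omega XX^\top]$.

Corollary 4 is proved in Appendix A.7.

Suppose that the batches are identically distributed, with propensity $\pi(X)$. The adjustment for the estimated propensity in Theorem 3 of Zhang et al. (2023) is then zero, because $E(Y-\mu|X,\delta)=0$. The matrix Cauchy–Schwarz inequality gives

$$\phi\{E[\pi\omega XX^\top]\}^{-1}\preceq\phi\{E[\omega XX^\top]\}^{-1}E[\pi^{-1}\omega XX^\top]\{E[\omega XX^\top]\}^{-1}.$$

The left side is our limit covariance and the right side is theirs. This is the familiar advantage of unweighted complete-case analysis under a correct regression model (Wooldridge, 2007). Unlike their stated conditions, ours require bounded covariates.

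## 4 Conclusions and future works

Batch-specific slopes limit the number of batches that a count regression can absorb at the parametric rate. Theorems 2 and 3 locate the limit and show that an updatable estimator is efficient up to it.

The results are asymptotic. The tuning constants were chosen for the proofs, and we make no claim about finite samples. We have not treated non-canonical links with $q\ge1$, or discrete components of $Z$ such as a batch-specific intercept. Theorem 3 perturbs the laws $F_j$, so it does not apply to the smaller model in which they are known to coincide. The exact minimax rate below the threshold is also not determined here.

## Appendix A

The constants $c,C>0$ may change from line to line. They depend only on $\nu,p,q,\Theta,C_0,\varepsilon,\tau$. All $o(\cdot)$ terms are uniform over the streams considered.

### A.1. Preliminary bounds

Consider $n$ observations from one batch and drop the index $j$. Let $\mathcal D=(\delta_i,X_i,Z_i)_{i\le n}$ be the design, and let $P_{\mathcal D}$ and $E_{\mathcal D}$ be conditional on it. The sum $S$ of the efficient scores equals $A-BT$ plus a function of $\mathcal D$.

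Since $\eta$ is bounded, $f(0;\eta),f(1;\eta)\ge c$ and $f(y;\eta)\le Ce^{-y}$. Every fixed exponential moment of $Y$ is bounded. With C3 it follows that $P(\delta=1)\ge c$, $c\le H\le C$, $|B|\le C$, $c\mathbf I_p\preceq I\preceq C\mathbf I_p$ and $E_{\mathcal D}|S|^8\le Cn^4$. As $\sum_yf(y;\eta)^{1/2}\le C$, Bernstein's inequality gives

$$P\{|\log P_{\mathcal D}(\mathbf Y)+nH|>x\}\le2e^{-c\min(x^2/n,\,x)}.\tag{7}$$

Given $\delta=1$, the variable $\theta^\top Z$ has density at most $C/|\theta|$ on an interval of length $2C_0|\theta|$. Therefore

$$\theta^\top Z\bmod2\pi\ \text{ has a uniformly bounded density when $|\theta|$ is bounded away from }0.\tag{8}$$

For one observation put $\varphi(\theta)=E_{\mathcal D}\exp\{\mathrm i\delta\theta^\top Z(Y-b'(\eta))\}$. The masses at $0$ and $1$ give $1-|\varphi|^2\ge c\delta(1-\cos\theta^\top Z)$. Using C3 for small $\theta$ and (8) otherwise,

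$$\Phi(\theta):=E|\varphi(\theta)|^2\le e^{-c\min(|\theta|^2,1)}.\tag{9}$$

If $\mathbf Y'$ is an independent copy of $\mathbf Y$ given $\mathcal D$, then

$$P\{\mathbf Y\ne\mathbf Y',\ |T(\mathbf Y)-T(\mathbf Y')|\le\rho\}\le Cn\rho^q.\tag{10}$$

Indeed, some observed $Y_i-Y_i'$ equals an integer $a\neq0$. Given the other observations, the event confines $Z_i$ to a ball of radius $\rho$, which has probability at most $C\rho^q$. Given the design, the difference equals $a$ with probability at most $Ce^{-|a|}$. Summing over $i$ and $a$ proves (10).

A block is either a whole batch or has size at least $\ell_{s-1}\sim\Lambda_s^2$. So by (5), for large $M_s$ its size $n=r_s$ satisfies

$$(1+\varepsilon)q\Lambda\le nH,\qquad n<2\ell.\tag{11}$$

In A.2–A.4 we assume (11) and let $\Lambda\to\infty$. In particular, $c\Lambda\le n\le C\Lambda^2$.

### A.2. The local fit retains the information

**Lemma A.1.** Uniformly over $|u|\le\ell^{-3}$, we have $E|\psi_a(\mathbf Y)-S|^2=o(n)$ for $a\in\{0,d\}$.

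*Proof.* We treat one coordinate, so that $S$ is scalar.

(a) *Smoothing.* Split the block into parts of sizes $n'$ and $n''=\lceil\varepsilon n/(2+2\varepsilon)\rceil$. Then $n'H\ge(1+\varepsilon/3)q\Lambda$ for large $\Lambda$. Put $\rho=e^{-(1+\varepsilon/4)\Lambda}$. Let $\mathcal E$ be the event that the response vector of the first part has conditional probability at most $\rho^q$ and sum at most $n^2$. By (7) and the exponential moments, $P(\mathcal E^c)\le Ce^{-cn}$.

Define measures on $\mathbb R^q$ by

$$\lambda(\cdot)=P_{\mathcal D}(\mathcal E,\ T\in\cdot),\qquad\sigma(\cdot)=E_{\mathcal D}[S1_{\mathcal E}1\{T\in\cdot\}].$$

Let $\lambda_1,\sigma_1$ be their analogues for the first part, and $\lambda_2,\sigma_2$ those for the second part, without $\mathcal E$. The two pairs are independent, and

$$\lambda=\lambda_1*\lambda_2,\qquad\sigma=\sigma_1*\lambda_2+\lambda_1*\sigma_2,\qquad|\sigma_1|\le Cn^2\lambda_1.$$

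Let $K$ be the uniform density on the ball of radius $\rho$ about $0$. Take two conditionally independent response vectors for the first part. Then $\|\lambda_1*K\|_2^2$ is at most $C\rho^{-q}$ times the conditional probability that both lie in $\mathcal E$ and have $T$-values within $2\rho$. Equal pairs contribute at most $\rho^q$ to this probability, and unequal pairs are covered by (10). Hence

$$E\|\lambda*K\|_2^2\le E\|\lambda_1*K\|_2^2\le Cn.\tag{12}$$

We now pass to Fourier transforms. For $|\theta|>1$, (9) gives $E|\hat\lambda_2|^2+E|\hat\sigma_2|^2\le Cn^2\Phi^{n''-1}\le Ce^{-cn}$. By independence and (12), $E\int_{|\theta|>1}|\hat\sigma\hat K|^2\le Ce^{-cn}$.

For $|\theta|\le1$, removing $1_{\mathcal E}$ changes $\hat\sigma$ by at most $Ce^{-cn}$ in mean square. For one observation, put

$$\varphi_1(\theta)=E_{\mathcal D}\big[S^{\rm eff}e^{\mathrm i\delta\theta^\top Z(Y-b'(\eta))}\big]=\mathrm i\delta b''(\eta)(X-BZ)Z^\top\theta+O(|\theta|^2).$$

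The linear term has mean zero by the definition of $B$, and $\varphi=1+O(|\theta|^2)$. Therefore

$$E\big|E_{\mathcal D}Se^{\mathrm i\theta^\top T}\big|^2=nE|\varphi_1|^2\Phi^{n-1}+n(n-1)|E\varphi_1\bar\varphi|^2\Phi^{n-2}\le C(n|\theta|^2+n^2|\theta|^4)e^{-cn|\theta|^2}.$$

Plancherel's theorem now gives $E\|\sigma*K\|_2^2\le Cn^{-q/2}$.

Let $\mathbb B$ be the ball of radius $n^{1/2+1/(2q)}$ about $E_{\mathcal D}T$. Apply the Cauchy–Schwarz inequality on $\mathbb B$ and Chebyshev's inequality outside it. This yields

$$E\|\sigma*K\|_1\le Cn^{1/4}+Cn^{1/2-1/(2q)}=o(\sqrt n),\qquad\lambda(\mathbb B^c)\le Cn^{-1/q}.\tag{13}$$

(b) *Truncated polynomials.* Let $v$ be any function that is a polynomial of degree at most $d$ on each cube, and let $\bar v=\max\{-1,\min(1,v)\}$. For $x\in(-1,1)$, let $\mathcal A_x$ be the set of $t\in\mathbb B$ whose $\rho$-ball contains points with $v>x$ and points with $v<x$. Such a $t$ is within $\rho$ of a face of a cube, or of a zero of $v-x$ in a cube where $v$ is not constant.

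We use the theorem of Wongkew (1993). For a nonzero polynomial of degree at most $d$, the $\rho$-neighbourhood of its zeros in a ball of radius $R$ has volume at most $C_q\sum_{l=1}^q(d\rho)^lR^{q-l}$. Since $d\rho\le h$, the $\rho$-neighbourhood of $\mathcal A_x$ has volume at most $C\,{\rm vol}(\mathbb B)\,d\rho/h\le e^{-c\Lambda}$. Thus $\lambda(\mathcal A_x)\le\|\lambda*K\|_2e^{-c\Lambda}$.

On $\mathbb B$ we have $|\bar v-\bar v*K|\le\int_{-1}^11_{\mathcal A_x}dx$. Write $\bar v=\bar v*K+(\bar v-\bar v*K)$ and apply the Cauchy–Schwarz inequality to the second term. This gives

$$|E_{\mathcal D}S\bar v(T)|\le E_{\mathcal D}|S|1_{\mathcal E^c}+\|\sigma*K\|_1+C\sqrt n\{\lambda(\mathbb B^c)+\|\lambda*K\|_2e^{-c\Lambda}\}^{1/2}=:\Delta .$$

The bound $\Delta$ does not depend on $v$, and $E\Delta=o(\sqrt n)$ by (12) and (13).

(c) *The fit.* Let $v(T)$ now be the local fit of degree $a$ to $S$. Since $A-S$ is affine in $T$, we have $\psi_a=1_{\mathcal Y}(S-v)+O(h)$. On $\mathcal Y$ we have $|u^\top A|\le C/\ell$. So within each cube, $w(y)$ is proportional to $P_{\mathcal D}(y)\{1+O(1/\ell)\}$. The normal equations give

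$$E_{\mathcal D}1_{\mathcal Y}v^2\le Cn,\qquad E_{\mathcal D}1_{\mathcal Y}v^2=E_{\mathcal D}1_{\mathcal Y}Sv+O(n/\ell).$$

Truncate $v$ at $\pm L\sqrt n$ on the right side. Since $P_{\mathcal D}(\mathcal Y^c)\le C/\ell$, the truncated function contributes at most $L\sqrt n\Delta+CLn\ell^{-1/2}$. By Hölder's inequality, the rest contributes at most

$$(E_{\mathcal D}S^4)^{1/4}\,P_{\mathcal D}(\mathcal Y,\ |v|>L\sqrt n)^{1/4}\,(E_{\mathcal D}1_{\mathcal Y}v^2)^{1/2}\le CnL^{-1/2}.$$

As $L$ is arbitrary, $E1_{\mathcal Y}v^2=o(n)$. Also $ES^21_{\mathcal Y^c}=o(n)$, and the lemma follows. ∎

### A.3. The global fit is negligible

Write $\Omega=\Omega(m)$, so that $\Omega\sim e^\Lambda$. We use two facts about a polynomial $P$ in one variable.

First, if $P$ is real, $\deg P\le2m$ and $|P|\le1$ on $[-R,R]$, then Chebyshev's growth bound gives $|P(t)|\le(2|t|/R)^{2m}$ for real $|t|\ge R$.

Second, suppose $\log|P(t)|\le W(|t|)$ on $\mathbb R$, where $W\ge0$ is nondecreasing. Then

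$$\log|P(z)|\le5r\int_r^\infty W(t)t^{-2}dt\qquad\text{for complex }|z|\le r.\tag{14}$$

To see this, bound $\log|P|$ by its Poisson integral in a half-plane. The range $|t|\le2r$ contributes at most $W(2r)\le2r\int_{2r}^\infty W(t)t^{-2}dt$. Outside that range the Poisson kernel is at most $4r/(\pi t^2)$.

**Lemma A.2.** Let $Q$ be finite, and let $F$ be a real polynomial on $\mathbb R^q$ of degree at most $2m$. Suppose that every $x\in\mathbb R^q$ is within $\Omega^{-3}$ of a point $x'$ with $|F(x')|\le e^{Q_\kappa(|x|)}$. Then for large $m$, $\log|F(z)|\le C(1+|z|)\Omega$ on $\mathbb C^q$.

*Proof.* Assume $F\ne0$. Define $R$ by $Q_\kappa(4R)=m$, so that $R\to\infty$, and put $a=2m/R$. From (1) and $Q_\kappa(t)\ge t-C$, we get $a\le8\Omega$ and $\log R\le C\Omega$. Let

$$V(t)=Q_\kappa(\min(t,R))+a(t-R)_+ .$$

By convexity, the slope of $Q_\kappa$ on $[0,3R]$ is at most $m/R$. So $V$ is $a$-Lipschitz, and $V\ge Q_\kappa$ on $[0,3R]$.

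Let $\mathcal M$ be the maximum of $|F(x)|e^{-V(|x|)}$, attained at $x_0$. The growth bound on lines through the origin gives

$$|F(x)|\le\mathcal Me^{Q_\kappa(R)}(2|x|/R)^{2m}\qquad\text{for }|x|\ge R.\tag{15}$$

Since $\log(2t)<t-1$ for $t\ge3$, this forces $|x_0|\le3R$.

For a unit vector $e$, let $P(t)=F(x_0+te)/F(x_0)$. Then $\log|P(t)|\le a|t|$. The growth bound gives $\log|P(t)|\le2m+2m\log(2|t|/R)$ for $|t|>R$. Apply (14) with $r=\Omega^{-2}$. On $|z|\le r$ we obtain

$$\log|P(z)|\le Cra\{1+\log(R/r)\}\le C.$$

By the Schwarz lemma, $|P(t)-1|\le C/\Omega\le1/2$ for $|t|\le\Omega^{-3}$. The hypothesis at $x_0$ therefore gives $|F(x_0)|\le2e^{Q_\kappa(|x_0|)}$, and so $\mathcal M\le2$.

With (15), it follows that $\log|F(x)|\le W(|x|)$. Here $W(t)=\log2+Q_\kappa(t)$ for $t\le R$, and $W(t)=\log2+m+2m\log(2t/R)$ for $t>R$. This function satisfies $\int_1^\infty W(t)t^{-2}dt\le C\Omega$.

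Finally, write $z=x+\mathrm ite$ with $x$ real and $e$ a real unit vector, and put $r=1+|z|$. Apply (14) to $F(x+\cdot\,e)$ with the majorant $W(r+\cdot)$. Since $W(r+t)\le W(2t)$ for $t\ge r$, the result follows. ∎

**Lemma A.3.** With probability tending to one, $\|g\|_*\le e^{-\ell^2}$ for all $\beta\in\Theta$.

*Proof.* If $\nu$ has bounded support, then $\Omega\ge cm$. So $d\ge m$ eventually, $\psi_d$ already satisfies (2), and $\|g\|_*=0$. From now on assume that $Q$ is finite.

(a) *Density of the values of $T$.* Put $\rho=e^{-7\Lambda}$ and $C_1=(q+1)C_0$. We claim that for a large constant $L$, with probability tending to one, every $t$ with $|t|\le C_1$ is within $\rho$ of some $\sum\delta_i\xi_iZ_i$ with integers $|\xi_i|\le L$.

Let the $\xi_i$ be independent differences of two independent uniform variables on $\{1,\dots,L\}$. Their characteristic function $\varphi_L$ is nonnegative and has mean $1/L$ over a period. Let $K$ now be the self-convolution of the uniform density on the ball of radius $\rho/2$. Then $\hat K\ge0$ and $\int\hat K\le C\rho^{-q}$.

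The law of $\sum\delta_i\xi_iZ_i$, convolved with $K$, has density at $t$ equal to

$$(2\pi)^{-q}\int\hat K(\theta)\cos(\theta^\top t)\prod_{\delta_i=1}\varphi_L(\theta^\top Z_i)\,d\theta .$$

On $|\theta|\le1/C_1$ the integrand is nonnegative, and on $|\theta|\le c/(nL)$ it is at least $1/2$. So this range contributes at least $c(nL)^{-q}$.

The rest is bounded by the corresponding integral without the cosine, which does not depend on $t$. With probability tending to one, $\sum\delta_i\ge cn$. Given such indicators, (8) bounds the expectation of that integral by $C\rho^{-q}(C/L)^{cn}$. This is at most $e^{-n}$ for a large constant $L$, since $n\ge c\Lambda$. By Markov's inequality, with probability tending to one the density is positive for all $|t|\le C_1$. This proves the claim.

(b) *Coordinates.* Suppose $\kappa=1$. Apply C4 to a finite net of directions. With probability tending to one, the convex hull of the $Z_i$ with $\delta_i=1$ contains the ball of radius $1/(2C_0)$ about $0$. Put $\Psi(x)=x$.

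Suppose $\kappa=2$. Since the density of $Z$ is bounded, with probability tending to one some $q$ of these $Z_i$ form a matrix $\mathbf Z$ with $|\det\mathbf Z|\ge c$. Put $\Psi(x)=\mathbf Z(x_1^2,\dots,x_q^2)^\top$.

In both cases $\ell^{-2}\Psi(x)=\sum a_iZ_i$ over observations with $\delta_i=1$, where $0\le a_i\le C\ell^{-2}|x|^\kappa$. By Carathéodory's theorem, at most $q+1$ of the $a_i$ need be nonzero. Apply (a) to $\sum(a_i-\lfloor a_i\rfloor)Z_i$, and put $y_i=L+\xi_i+\lfloor a_i\rfloor$ and $t_*=L\sum\delta_iZ_i$. Then $T(y)$ is within $\rho$ of $t_*+\ell^{-2}\Psi(x)$.

When $\kappa=2$, we first increase each $x_l^2$ by $C\ell^2\rho$, so that $T(y)-t_*$ stays in the range of $\Psi$. In either case,

$$T(y)=t_*+\ell^{-2}\Psi(x'),\qquad|x'-x|\le C\ell\sqrt\rho\le\Omega^{-3}.$$

The function $Q$ is superadditive, $Q(t+t')\le Q(2t)+Q(2t')$, and $t\le Q(t)+C$. Hence

$$-\log\{w(y)e^{-\ell|y|_1}\}\le\sum Q(y_i)+C\ell|y|_1+Cn\le C\ell^2+Q(C|x|^\kappa/\ell)\le C\ell^2+Q_\kappa(|x|).$$

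(c) *Conclusion.* We may assume $\|g\|_*>0$. By the definition of $\|g\|_*$ and part (b), Lemma A.2 applies to each coordinate of

$$F(x)=e^{-C\ell^2}g(t_*+\ell^{-2}\Psi(x))/\|g\|_* .$$

So $|g|\le\|g\|_*e^{C\ell^4\Omega}$ within complex distance $1$ of any cube that meets $T(\mathcal Y)$. By Cauchy's estimates, on each such cube $g$ is within $e^{-d}\|g\|_*e^{C\ell^4\Omega}$ of its Taylor polynomial of degree $d$. That polynomial is orthogonal to $\psi_d$ on the cube, and $\sum w|\psi_d|\le C\ell^2\sum w\le e^{C\ell}$. Now (2) gives

$$\|g\|_*^2=\sum_yw\,\psi_d^\top g(T)\le\|g\|_*\exp(-d+C\ell^4\Omega).$$

Since $d/(\ell^4\Omega)\to\infty$, the lemma follows. ∎

### A.4. Proof of Lemma 1

We have $|\psi_0|\le C\ell^2$, which gives the first two bounds in (i). For any fixed $C'$, $\sum we^{2C'|y|_1}\le e^{Cn}$. Also $\sum w|\psi_d|^2\le C\ell^4\sum w$. Regard $U_s$ as a function $U(y)$. The Cauchy–Schwarz inequality then gives, for every block,

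$$\sum_yw(y)|U(y)|e^{C'|y|_1}\le e^{C\ell}.\tag{16}$$

As $P_{\mathcal D}(y)\le e^{Cn+C|y|_1}w(y)$, this completes (i).

For large $\ell$, the same bound on $P_{\mathcal D}$ gives $E_{\mathcal D}|\psi^*-\psi_d|^2\le e^{Cn}\|g\|_*^2$. Let $|u|\le\ell^{-3}$. Lemmas A.1 and A.3 imply

$$E|G_s-S|^2+E|U_s-S|^2=o(n).\tag{17}$$

Hence $EJ_s=nI+o(n)$ and $E|J_su|^2\le C\ell^4n|u|^2=o(n)$. The first two statements of (iii) follow.

For the means, put $\gamma_u=\gamma-B^\top u$. Then

$$P_{\mathcal D}(y)e^{u^\top S}=c_{\mathcal D}\,w(y)e^{\gamma_u^\top T(y)},$$

where $c_{\mathcal D}\le e^{Cn}$ does not depend on $y$. On a cube, $e^{\gamma_u^\top T}$ is constant up to a relative error $O(h)$. So $|EG_se^{u^\top S}|\le Ch\sqrt n$.

For $U_s$, the indicator in (3) does not depend on $y$. By (2), we may subtract from $e^{\gamma_u^\top T}$ its Taylor polynomial of degree $m$. The remainder is at most $e^{-4m}\exp(e^4|\gamma_u^\top T|)$. So (16) gives $|EU_se^{u^\top S}|\le e^{C\ell-4m}\le M_s^{-2}$.

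Let $\psi$ be $G_s$ or $U_s$. By (17) and $E|S|^4e^{2|u||S|}\le Cn^2$,

$$E\psi-E\psi e^{u^\top S}=-E[\psi S^\top]u+O(n^{3/2}|u|^2)=-nIu+o(n)|u|.$$

This completes (iii). It also gives $u^\top EG_s\le-cn|u|^2+Cnh|u|$ for $|u|\le\ell^{-3}$.

Finally, $G_s$ is the gradient of a concave conditional log-likelihood in $\beta$, or is identically zero. So for $|u|>\ell^{-3}$,

$$u^\top EG_s(\beta^0+u)\le u^\top EG_s(\beta^0+\ell^{-3}u/|u|)\le-cn\ell^{-3}|u|+Cnh|u|.$$

Since $\Theta$ is bounded, (ii) follows. ∎

### A.5. Proof of Theorem 2

Let $E_{s-1}$ be the expectation given the blocks before $s$. Lemma 1 applies conditionally, since $\tilde\beta_{s-1}$ and $\check\beta_s$ depend only on those blocks. We use three facts: the $M_s$ are distinct positive integers, $\ell_s\le C\{\log\log(M_s+16)\}^2$, and $\ell_t\ge\ell_s/2$ when $M_t>M_s/2$ and $M_s$ is large. Fix $\alpha>0$.

(a) *The pilot.* Put $V_s=|\tilde\beta_s-\beta^0|^2$, $a_s=M_s^{-2/3}$, $G_s=G_s(\tilde\beta_{s-1})$ and

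$$\xi_s=2a_s(\tilde\beta_{s-1}-\beta^0)^\top(G_s-E_{s-1}G_s)+a_s^2|G_s|^2.$$

Projection onto $\Theta$ does not increase the distance to $\beta^0$. So for large $M_s$, Lemma 1(ii) gives

$$V_s\le(1-\lambda_s)V_{s-1}+C\lambda_s\ell_s^{-10}+\xi_s,\qquad\lambda_s=ca_sr_s\ell_s^{-3}\le1 .$$

Since $\sum M_s^{1/5}a_s^2\ell_s^4\le C$, Doob's inequality gives $E\sup_s|\sum_{t\le s}M_t^{1/10}\xi_t|\le C$. Let $R_s=\sum_{t>s}\xi_t$, summed up to the last block. By Abel summation, with probability at least $1-\alpha$ we have $|R_s|\le C_\alpha M_s^{-1/10}$ for all $s$.

On this event, $V_s'=V_s+R_s$ is bounded, and for large $M_s$ it satisfies

$$V_s'\le(1-\lambda_s)V_{s-1}'+C\lambda_s\ell_s^{-10}.$$

Iterate over the blocks with $M_s/2<M_t\le M_s$, for which $\sum\lambda_t\ge cM_s^{1/3}\ell_s^{-3}$. This gives $V_s\le C\ell_s^{-10}$. Hence, for all $M_s$ beyond a nonrandom threshold,

$$|\tilde\beta_{s-1}-\beta^0|\le\ell_s^{-4}.\tag{18}$$

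Under (18), the set in Step 1 contains $\beta^0$. So $u_s=\check\beta_s-\beta^0$ satisfies $|u_s|\le\min(\ell_s^{-3},|\bar\beta_{s-1}-\beta^0|)$.

(b) *The information matrix.* Since $\sum\ell_s^8M_s^{-3/2}\le C$, Doob's inequality and Abel summation give

$$\sup_sM_s^{-3/4}\Big|\sum_{t\le s}\{J_t(\check\beta_t)-E_{t-1}J_t(\check\beta_t)\}\Big|=O_p(1).$$

Combine this with (a) and Lemma 1(iii). On an event of probability at least $1-2\alpha$, we have $\tilde J_s=\sum_{t\le s}r_tI_{(t)}+o(M_s)$, with a nonrandom bound on the remainder. This proves the claim about $\hat{\mathcal I}_k$. On the same event, for some nonrandom $M_*$,

$$\text{(18) holds and }\ \tilde J_{s-1}\succeq cM_s\mathbf I_p\tag{19}$$

whenever $M_s>M_*$. The constant $c$ does not depend on $\alpha$ or $M_*$.

(c) *The estimator.* Put $D_t=U_t(\check\beta_t)+J_t(\check\beta_t)u_t$. By (4),

$$\tilde J_s(\bar\beta_s-\beta^0)=\bar\beta_0-\beta^0+\sum_{t\le s}D_t .$$

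Let $\chi_s$ indicate that (19) holds for all $t\le s$ with $M_t>M_*$. It is known before block $s$. Put $\Gamma_s=\bar\beta_0-\beta^0+\sum_{t\le s}\chi_tD_t$. For $M_t>M_*$ we have $\chi_t|u_t|\le C|\Gamma_{t-1}|/M_t$.

Use Lemma 1(i) for the blocks with $M_t\le M_*$. For the others, split $\chi_t(D_t-S_t)$ into its conditional mean and a martingale difference, and use Lemma 1(iii). This gives

$$E\Big|\Gamma_s-\sum_{t\le s}\chi_tS_t\Big|\le C(M_*)+\Big(\sum\nolimits'\epsilon_tr_t\Big)^{1/2}+C\sum\nolimits'\epsilon_tr_t\frac{E|\Gamma_{t-1}|}{M_t}.\tag{20}$$

Here $\sum'$ runs over $t\le s$ with $M_t>M_*$, and the nonrandom $\epsilon_t$ tend to zero as $M_t\to\infty$.

Also $E|\sum_{t\le s}\chi_tS_t|\le C\sqrt{M_s}$ and $\sum_{t\le s}r_tM_t^{-1/2}\le2\sqrt{M_s}$. Take $M_*$ so large that $2C\epsilon_t\le1/2$ in (20). Induction on $s$ gives $E|\Gamma_s|\le C(M_*)\sqrt{M_s}$. Inserting this bound shows that the right side of (20) is $o(\sqrt{M_s})$.

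All $\chi_t$ equal one with probability at least $1-2\alpha$, and $\alpha$ is arbitrary. Together with (b), this proves the expansion of $\hat\beta_k$. The efficient scores are independent and centred with bounded fourth moments, and $\mathcal I_k\succeq cN_k\mathbf I_p$. Lyapunov's theorem completes the proof. ∎

### A.6. Proof of Theorem 3

Write $N=N_k$ and $\Lambda=\Lambda(N)$. In (a)–(d) we fix one reference batch of size $n$. By (6), $n\le C\Lambda$. Let $S=\sum\delta_iX_{i1}\{Y_i-b'(\eta_i)\}$ now denote its score for the first coordinate of $\beta$. We approximate $S$ by a signed mixture of likelihood ratios in the nuisance parameters.

(a) *Interpolation.* Call $y$ typical if $|y|_1\le\Lambda^2$ and $P_{\mathcal D}(y)\ge e^{-(1-\varepsilon/2)q\Lambda}$. Put $\rho=e^{-(1-\varepsilon/4)\Lambda}$. Call a typical $y$ isolated if no other typical $y'$ has $|T(y')-T(y)|\le\rho$. By (6), (7) and (10),

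$$P(\mathbf Y\text{ is not isolated})\le e^{-c\Lambda}+e^{(1-\varepsilon/2)q\Lambda}\,Cn\rho^q\le e^{-c\Lambda}.\tag{21}$$

If $\kappa=1$, let $\mathbf L=\mathbf I_q$. If $\kappa=2$, let the rows of $\mathbf L$ be $e_j$ and the vectors $e_j+C_0^{-2}e$, where $e$ runs through an orthonormal basis of $e_j^\perp$. Then $\mathbf LZ\ge0$ coordinatewise. For an integer $D\ge1$ chosen in (b), define, coordinatewise,

$$x(y)=\Big[D\Big\{\exp\Big(\frac{\mathbf LT(y)}{D\Lambda^3}\Big)-1\Big\}\Big]^{1/\kappa}.$$

If $|y|_1\le\Lambda^2$, then $x(y)\in[-1,1]^q$. The images of distinct isolated vectors are at least $c\rho\Lambda^{-3}$ apart, and $|S|\le C\Lambda^2$ at these vectors.

McShane's extension theorem, applied on the torus, gives a $2\pi$-periodic function that equals $S(y)$ at $x(y)$ for each isolated $y$. It can be taken bounded by $C\Lambda^2$, with Lipschitz constant $C\Lambda^5/\rho$. By Jackson's theorem, it is uniformly within $C\Lambda^5/(\rho\omega)$ of a trigonometric polynomial $f_1$ of degree at most $\omega$ in each variable. Take $\omega=e^{(1-\varepsilon/8)\Lambda}$. Then

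$$E_{\mathcal D}\{S-f_1(x(\mathbf Y))\}^2\le e^{-c\Lambda}+C\Lambda^4P_{\mathcal D}(\mathbf Y\text{ is not isolated})^{1/2}.\tag{22}$$

The coefficients of $f_1$ have absolute sum at most $e^{C\Lambda}$. If $\kappa=2$, we interpolate at all sign changes of the $x(y)$ and take $f_1$ even in each variable.

(b) *Polynomial approximation.* Put $m=e^{-\varepsilon\Lambda/16}\log(N+1)$. By concavity, $\Omega(m)\ge e^{-\varepsilon\Lambda/16}(e^\Lambda-8)$. So $\vartheta:=2\omega/\Omega(m)\to0$.

Let $l_*$ be the first $l\ge1$ with $Q_\kappa(2^l)\ge m$, and put $q_l=\min\{Q_\kappa(2^l),m\}$. Splitting (1) into dyadic intervals gives $\sum_{l=1}^{l_*}q_l2^{-l}\ge\Omega(m)/2$. So every frequency $a$ with $|a|\le\omega$ can be written as

$$a=\sum_{l=1}^{l_*}a_l,\qquad|a_l|\le\vartheta q_l2^{-l}.$$

Set $d_l=\lceil e^2\vartheta q_l+\Lambda^2\rceil$ and $D=\sum d_l$. In $e^{\mathrm iat}=\prod_le^{\mathrm ia_lt}$, replace the $l$-th factor by its Taylor polynomial of degree $d_l-1$. For real $t$, the error in that factor is at most $|a_lt|^{d_l}/d_l!\le\{|t|/(e2^l)\}^{d_l}$.

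Do this in every variable of every term of $f_1$, and take the real part. If $\kappa=2$, also average over sign changes. We obtain a polynomial $f_2$ in $x_1^\kappa,\dots,x_q^\kappa$ with

$$|f_2(x)-f_1(x)|\le e^{C\Lambda}\{\mathcal R(|x|_\infty)^q-1\},\qquad\mathcal R(r)=\prod_l\big[1+\{r/(e2^l)\}^{d_l}\big].$$

If $|y|_1\le\Lambda^2$, this bound is at most $e^{C\Lambda-\Lambda^2}$. For $2^l\le r$, convexity gives $q_l\le Q_\kappa(r)2^l/r$. So for all $r>0$,

$$\log\mathcal R(r)\le1+\sum_{2^l\le r}d_l\log(er2^{-l})\le1+C\vartheta Q_\kappa(r)+C\Lambda^2r^\kappa .$$

Put $r^\kappa=C|y|_1\Lambda^{-3}$. Then $|x(y)|_\infty\le re^{C|y|_1/D}$ and $Q_\kappa(r)\le Q(|y|_1/n)\le\sum Q(y_i)$. Moreover $\mathcal R(\lambda r)\le\lambda^D\mathcal R(r)$ for $\lambda\ge1$. Therefore

$$\log\mathcal R(|x(y)|_\infty)\le1+C|y|_1+C\vartheta\sum Q(y_i).$$

Since $Q(y)/y\to\infty$, the moment $E_{\mathcal D}\exp\{CY+Q(Y)/2\}$ is bounded. As $\vartheta\to0$, Markov's inequality gives $E_{\mathcal D}[\mathcal R^{2q}1\{|\mathbf Y|_1>\Lambda^2\}]\le e^{Cn-\Lambda^2}$. Thus

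$$E_{\mathcal D}\{f_2(x(\mathbf Y))-f_1(x(\mathbf Y))\}^2\le e^{C\Lambda-\Lambda^2}.\tag{23}$$

(c) *Size of the coefficients.* The function $f_2(x(y))$ is a linear combination of exponentials $e^{\zeta^\top T(y)}$. The vectors $\zeta$ lie in a finite set that does not depend on $\mathcal D$, and $|\zeta|\le C\Lambda^{-3}$.

A monomial of degree $i$ in $x$ expands into exponentials with absolute coefficient sum at most $(2D)^i$. Also, since $|a_l|2^l\le d_l$,

$$\sum_{i<d_l}\frac{(2D|a_l|)^i}{i!}\le\{e\max(1,2D2^{-l})\}^{d_l}.$$

Convexity gives $q_l\le2m2^{l-l_*}$. The bounds $Q_\kappa(t)\ge t-C$ and $e^\Lambda\le C\log N$ give $l_*+\Lambda\le C\log m$. Hence $D\le m$ for large $N$. Finally, $m2^{-l_*}\le\Omega(m)\le e^\Lambda$. So the logarithm of the absolute coefficient sum is at most

$$C\Lambda+C\sum_{l\le l_*}(m2^{l-l_*}+\Lambda^2)(\Lambda+l_*-l)\le Cm\Lambda .$$

Let $L_\zeta=e^{\zeta^\top T}/E_{\mathcal D}e^{\zeta^\top T}$, the likelihood ratio of $\gamma+\zeta$ to $\gamma$. Its denominator is at most $e^{Cn}$. Put $\Xi=e^{Cm\Lambda}$ and

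$$\epsilon(\mathcal D)=\min_{\sum|c_\zeta|\le\Xi}E_{\mathcal D}\Big(S-\sum c_\zeta L_\zeta\Big)^2 .$$

By (21)–(23), $E\epsilon(\mathcal D)\le e^{-c\Lambda}$.

(d) *Removing the dependence on the design.* Partition the range of $(\delta,X,Z)$ into at most $C\Xi^{3(p+q)}$ cells of diameter at most $\Xi^{-3}$. By C3, two design points share a cell with probability at most $Cn^2\Xi^{-3}$.

The objective defining $\epsilon(\mathcal D)$ is symmetric in the design points. Its terms $E_{\mathcal D}S^2$, $E_{\mathcal D}SL_\zeta$ and $E_{\mathcal D}L_\zeta L_{\zeta'}$ are explicit in $b,b',b''$, with gradients in the covariates bounded by $e^{Cn}$. So the objective changes by at most $e^{Cn}/\Xi$ when the points move within their cells.

For each set $\mathcal S$ of $n$ distinct cells, fix a design occupying those cells and let $c_{\mathcal S,\zeta}$ be its minimizing coefficients. Define

$$f_3=\sum_{\mathcal S}1\{\mathcal D\text{ occupies }\mathcal S\}\sum_\zeta c_{\mathcal S,\zeta}L_\zeta .$$

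Then $E(S-f_3)^2\le e^{-c\Lambda}$.

Give the cells independent uniform signs $\xi_{\mathcal C}$. Let $F_\xi$ have density $(1+\tau\xi_{\mathcal C}/3)/z_\xi$ with respect to $F$ on cell $\mathcal C$, where $z_\xi$ is the normalizing constant. Then $|dF_\xi/dF-1|\le\tau$. Expanding the product over the $n$ observations shows that

$$1\{\mathcal D\text{ occupies }\mathcal S\}=(3/\tau)^nE_\xi\Big[z_\xi^n\prod_{\mathcal C\in\mathcal S}\xi_{\mathcal C}\ \frac{dF_\xi^{\otimes n}}{dF^{\otimes n}}(\mathcal D)\Big].$$

So $f_3$ is a finite signed combination of the batch likelihood ratios of $(\beta^0,\gamma+\zeta,F_\xi)$. The constant $1$ is the likelihood ratio of the reference. We may therefore subtract $Ef_3$, which does not increase the error because $ES=0$.

After this centring, $f_3$ is represented by a signed measure $\varpi=\varpi^+-\varpi^-$ on pairs $(\gamma',F')$ that are allowed in $\mathcal N_\tau$. Its two parts have the same mass $\varpi_0$, and

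$$\varpi_0\le\Xi^{Cn}\le e^{Cm\Lambda^2}=N^{o(1)}.$$

(e) *Two priors.* Let $c_1>0$ be such that $E(S-f_3)^2\le e^{-c_1\Lambda}$ in every batch. Put $t=N^{-1/2}e^{c_1\Lambda/4}=N^{-1/2+o(1)}$. Then $t\varpi_0\le1/2$ for large $N$.

Under the first prior, $\beta=\beta^0$. Independently across batches, the nuisance pair has mass $1-t\varpi_0$ at its reference value, and the remaining mass is distributed as $t\varpi^+$. Under the second prior, the first coordinate of $\beta^0$ is increased by $t$, and $\varpi^-$ replaces $\varpi^+$. Both priors are supported on $\mathcal N_\tau$.

Let $p_0$ and $p_1$ be the resulting densities of one batch with respect to its reference law. Then $p_0\ge1/2$. All the likelihood ratios involved have first and second $\beta$-derivatives of $L^2$ norm at most $e^{Cn}$. Hence

$$\|p_1-p_0-t(S-f_3)\|_2\le t^2(1+\varpi_0)e^{Cn}=t^2N^{o(1)}.$$

So the $\chi^2$ divergence for one batch is at most $4t^2e^{-c_1\Lambda}+t^4N^{o(1)}$. Its sum over at most $N$ batches tends to zero.

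The two mixture laws of the whole stream are products over batches, so their total variation distance tends to zero. For any estimator, the probabilities of an error of at least $t/2$ under the two priors therefore sum to at least $1-o(1)$. The theorem follows with any $c<c_1/4$. ∎

### A.7. Proof of Corollary 4

The proof in A.5 uses only Lemma 1, the bounds on the information matrices and the moment bounds on the scores. So it suffices to verify Lemma 1 with $S_s=U_s(\beta^0)$.

Part (i) follows from $r_s<2\ell_s$. Since $\mu'\ge c$, we have $u^\top EG_s\le-cr_s|u|^2$, which gives (ii). Taylor expansion gives

$$EJ_s=r_sI_{(s)}+O(r_s|u|),\qquad|E(U_s+J_su)|\le Cr_s|u|^2,\qquad E|U_s+J_su-S_s|^2\le Cr_s^2|u|^2,$$

which gives (iii). None of this requires a lower bound on $r_s$. Finally, $Var(S_s)=\phi r_sI_{(s)}$. ∎
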